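\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bz}{\mathbf z}
\newcommand{\Ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}

\title{On the saddle point of the minimax-converse:\\
a direct proof for finite alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{At a fixed rate, the minimax-converse bounds the error probability of channel codes from below by a min-max of binary hypothesis testing problems. Elkayam and Feder showed that, for finite input and output alphabets, this problem has a saddle point. They did so through an auxiliary functional, whose saddle points they characterized. Their proof uses Fan's minimax theorem and a variational formula derived from the Neyman--Pearson lemma. Another known route uses linear programming duality. This paper proves the same theorems from the definitions, with none of these tools. The argument consists of one pointwise inequality and one computation of one-sided derivatives. The thresholds of the saddle point are obtained by minimizing a sum of squares.}

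\section{Introduction}

Polyanskiy, Poor and Verd\'u \cite{PPV} obtained a general converse for channel coding by viewing a code as a binary hypothesis test. Let $W(y|x)$ be a channel from $\cX$ to $\cY$. In its fixed-rate form, their bound says that the average error probability of a code with $e^R$ equiprobable messages is at least
\begin{equation}\label{eq:converse}
  \inf_{Q_X}\sup_{Q_Y}\ \beta_{1-e^{-R}}\left(Q_X\times Q_Y,\;Q_XW\right).
\end{equation}
Here $Q_X$ and $Q_Y$ are distributions on $\cX$ and $\cY$. The quantity $\beta_\alpha(P,Q)$ is the least probability of accepting under $Q$, among randomized tests that accept with probability at least $\alpha$ under $P$.

The companion bound, which fixes the error probability, is convex-concave, and its saddle point was established by Polyanskiy \cite{Pol}. The objective in \eqref{eq:converse} need not be concave in $Q_Y$. Elkayam and Feder \cite[Theorems 1--3]{EF15} overcame this for finite alphabets by replacing $Q_Y$ with a vector $\bz$ of thresholds, one for each output. They proved that the resulting functional $\gamma(Q_X,\bz)$ has a saddle point with value \eqref{eq:converse}, and gave necessary and sufficient conditions for it.

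Their proof has two main ingredients. Existence comes from Fan's minimax theorem \cite{Fan}. The link with \eqref{eq:converse} and the conditions on $\bz$ come from a variational formula for $\beta_\alpha$. This formula is derived from the Neyman--Pearson lemma by a case analysis, and is then applied both to the joint distribution and to every posterior distribution. Matthews \cite[Propositions 14 and 15]{Mat} had earlier found the max-min formula for the value through non-signalling codes, using strong duality of linear programs and von Neumann's minimax theorem. The recent treatment in \cite[Theorems 19 and 20]{EF26} also passes through a linear program and its dual.

Our goal is a proof of all three theorems of \cite{EF15}, under the same assumption of finite alphabets, that needs neither ingredient. The main observation is that the optimality condition on the thresholds is also the first-order condition of a least-squares problem, with the normalized residuals as the input distribution. Hence the computation that characterizes the saddle point also shows that it exists. Besides differentiation, we use only basic properties of continuous functions on compact sets. The iterative algorithm of \cite{EF15} is not treated here. For memoryless channels with fixed alphabets, linear programs for \eqref{eq:converse} of size polynomial in the block length are given in \cite{Mat,EF26}.

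The individual devices below have precedents; the contribution is the way they are combined. The test that has the same level at every output appears in \cite[Theorem 6]{EF14} and \cite[Theorem 5]{EF26}, and for a fixed code in \cite{VV}. The pointwise inequality in Lemma \ref{lem:test} is the usual reason why threshold tests are optimal. Sums of squared positive parts were used for matrix games by Brown and von Neumann \cite{BvN}; see also \cite{Nik}. Minimizing such a sum is a form of the classical nearest-point argument, and normalizing positive parts into a distribution is familiar from regret matching \cite{HM}.

The argument is divided into two parts:
\begin{itemize}
  \item Section \ref{sec:test} compares $\beta$ with $\gamma$ for a fixed input distribution.
  \item Section \ref{sec:saddle} derives the first-order condition and proves the three theorems, numbered as in \cite{EF15}.
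\end{itemize}

\section{Binary hypothesis testing with a threshold for each output}\label{sec:test}

\subsection{General definitions}

Throughout, $\cX$ and $\cY$ are finite, $R\ge0$, and $t=e^{-R}\in(0,1]$. A test is a function $T:\cX\times\cY\to[0,1]$. For a given $Q_X$, put
\[
  e(T)=\sum_{x,y}Q_X(x)W(y|x)T(x,y),\qquad
  r_y(T)=\sum_xQ_X(x)\bigl(1-T(x,y)\bigr).
\]
The objective in \eqref{eq:converse} is then, by definition,
\begin{equation}\label{eq:beta}
  \beta(Q_X,Q_Y)=\min\Bigl\{e(T):\ \sum_yQ_Y(y)\,r_y(T)\le t\Bigr\}.
\end{equation}

\begin{definition}[\cite{EF15}]
For $\bz=(z_y)$ in the cube $\cZ=[0,1]^{\cY}$, let
\[
  g_x(\bz)=\sum_y\min\bigl(W(y|x),z_y\bigr)-t\sum_yz_y,\qquad
  \gamma(Q_X,\bz)=\sum_xQ_X(x)\,g_x(\bz).
\]
\end{definition}

We say that $(Q_X,\bz)$ satisfies the \textbf{threshold condition} if
\begin{equation}\label{eq:threshold}
  Q_X\{x:W(y|x)>z_y\}\ \le\ t\ \le\ Q_X\{x:W(y|x)\ge z_y\}
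  \qquad\text{for all }y\in\cY.
\end{equation}
Finally, $Q_Y^{\bz}$ denotes a distribution such that $\bz=\lambda Q_Y^{\bz}$, where $\lambda=\sum_yz_y$. It is unique unless $\bz=0$, in which case any choice will do.

\subsection{Comparing $\beta$ and $\gamma$}

\begin{lemma}\label{lem:test}
For every $Q_X$ and every $\bz\in\cZ$,
\begin{equation}\label{eq:lower}
  \gamma(Q_X,\bz)\le\beta(Q_X,Q_Y^{\bz}).
\end{equation}
If $(Q_X,\bz)$ satisfies \eqref{eq:threshold}, then
\begin{equation}\label{eq:upper}
  \beta(Q_X,Q_Y)\le\gamma(Q_X,\bz)\qquad\text{for every }Q_Y,
\end{equation}
and $\bz$ maximizes $\gamma(Q_X,\cdot)$ over $\cZ$.
\end{lemma}

\begin{proof}
A minimum is at most an average, so every test $T$ satisfies
\[
  \min\bigl(W(y|x),z_y\bigr)\le T(x,y)\,W(y|x)+\bigl(1-T(x,y)\bigr)z_y .
\]
Multiplying by $Q_X(x)$, summing, and subtracting $t\sum_yz_y$ gives
\begin{equation}\label{eq:basic}
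  \gamma(Q_X,\bz)\le e(T)+\sum_yz_y\bigl(r_y(T)-t\bigr).
\end{equation}
If $T$ is feasible in \eqref{eq:beta} for $Q_Y^{\bz}$, the last sum is at most zero. This proves \eqref{eq:lower}.

Now let $T(x,y)$ be $0$, $\theta_y$ or $1$ according as $W(y|x)$ is greater than, equal to or less than $z_y$. Then \eqref{eq:basic} is an equality. As $\theta_y$ runs over $[0,1]$, $r_y(T)$ takes every value between the two probabilities in \eqref{eq:threshold}. Under \eqref{eq:threshold} we can therefore make $r_y(T)=t$ for all $y$. This test is feasible for every $Q_Y$ and has $e(T)=\gamma(Q_X,\bz)$, which proves \eqref{eq:upper}. Together, \eqref{eq:lower} and \eqref{eq:upper} give $\gamma(Q_X,\bz')\le\beta(Q_X,Q_Y^{\bz'})\le\gamma(Q_X,\bz)$ for all $\bz'\in\cZ$.
\end{proof}

\section{Analysis of the saddle point}\label{sec:saddle}

\subsection{The first-order condition}

Write $g(\bz)$ for the vector $(g_x(\bz))_{x\in\cX}$. The next lemma is used twice, once for a sum of squares and once for a linear function.

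\begin{lemma}\label{lem:slope}
Let $H:\mathbb R^{\cX}\to\mathbb R$ be differentiable, and let $\bz$ maximize $H\circ g$ over $\cZ$. If $\nabla H(g(\bz))=sQ_X$ for a number $s>0$ and a distribution $Q_X$, then $(Q_X,\bz)$ satisfies \eqref{eq:threshold}.
\end{lemma}

\begin{proof}
Fix $y$. Raising $z_y$ by a small $h>0$ adds $h(\Ind{W(y|x)>z_y}-t)$ to $g_x$, and lowering it by $h$ adds $h(t-\Ind{W(y|x)\ge z_y})$. The respective changes in $H\circ g$ are
\[
  sh\bigl(Q_X\{x:W(y|x)>z_y\}-t\bigr)+o(h)
  \qquad\text{and}\qquad
  sh\bigl(t-Q_X\{x:W(y|x)\ge z_y\}\bigr)+o(h).
\]
Maximality gives the left inequality in \eqref{eq:threshold} when $z_y<1$, and the right one when $z_y>0$. When $z_y=1$ the left inequality reads $0\le t$, and when $z_y=0$ the right one reads $t\le1$.
\end{proof}

\subsection{The saddle point of $\gamma$}

\begin{theorem}\label{thm:saddle}
Let $\cX,\cY$ be finite and $R\ge0$. The functional $\gamma$ is affine in $Q_X$ and concave in $\bz$, and there is a pair $(Q_X^*,\bz^*)$ such that
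\begin{equation}\label{eq:saddle}
  \gamma(Q_X^*,\bz)\le\gamma(Q_X^*,\bz^*)\le\gamma(Q_X,\bz^*)
  \qquad\text{for all }Q_X\text{ and all }\bz\in\cZ .
\end{equation}
Every such pair has the value
\begin{equation}\label{eq:value}
  \epsilon:=\min_{Q_X}\max_{\bz}\gamma(Q_X,\bz)=\max_{\bz}\min_{Q_X}\gamma(Q_X,\bz)
\end{equation}
and satisfies
\begin{equation}\label{eq:support}
  g_x(\bz^*)\ge\epsilon\quad\text{for all }x,\qquad
  \text{with equality whenever }Q_X^*(x)>0 .
\end{equation}
\end{theorem}

\begin{proof}
The functional is affine in $Q_X$ by definition, and concave in $\bz$ because a minimum of affine functions is concave. It is continuous on a product of compact sets, so all the extrema below are attained.

Let $Q_X^*$ attain the minimum that defines $\epsilon$. With $[a]_+=\max(a,0)$, choose $\bz^*\in\cZ$ to minimize
\begin{equation}\label{eq:squares}
  \sum_x\bigl[\epsilon-g_x(\bz)\bigr]_+^2 ,
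\end{equation}
and put $d_x=[\epsilon-g_x(\bz^*)]_+$. Suppose that $s=\sum_xd_x$ is positive, and let $Q_X(x)=d_x/s$. The function $H(u)=-\frac12\sum_x[\epsilon-u_x]_+^2$ is differentiable, with gradient $sQ_X$ at $g(\bz^*)$. By Lemma \ref{lem:slope}, $(Q_X,\bz^*)$ satisfies \eqref{eq:threshold}. The definition of $\epsilon$ and Lemma \ref{lem:test} now give
\[
  \epsilon\le\max_{\bz}\gamma(Q_X,\bz)=\gamma(Q_X,\bz^*)<\epsilon ,
\]
where the last step holds because $Q_X$ is supported on inputs with $g_x(\bz^*)<\epsilon$. This contradiction shows that $g_x(\bz^*)\ge\epsilon$ for all $x$. Hence $\gamma(Q_X^*,\bz)\le\epsilon\le\gamma(Q_X,\bz^*)$ for all $Q_X$ and $\bz$, which gives \eqref{eq:saddle}.

For any pair satisfying \eqref{eq:saddle},
\[
  \epsilon\le\max_{\bz}\gamma(Q_X^*,\bz)=\gamma(Q_X^*,\bz^*)
  =\min_{Q_X}\gamma(Q_X,\bz^*)\le\max_{\bz}\min_{Q_X}\gamma(Q_X,\bz)\le\epsilon ,
\]
since a max-min never exceeds the corresponding min-max. This proves \eqref{eq:value}. Taking point masses for $Q_X$ in \eqref{eq:saddle} gives $g_x(\bz^*)\ge\epsilon$. The $Q_X^*$-average of these numbers is $\epsilon$, so equality holds on the support of $Q_X^*$.
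\end{proof}

\begin{remark}
The squares in \eqref{eq:squares} are what allow us to vary one threshold at a time. Such variations do not suffice for the objective $\min_xg_x(\bz)$ itself. For the noiseless binary channel with $t=1/4$, changing either coordinate of $\bz=(0,0)$ lowers this objective below $0$, although its value at $(1,1)$ is $1/2$.
\end{remark}

\subsection{The minimax-converse}

The next theorem identifies $\epsilon$ with the bound \eqref{eq:converse}.

\begin{theorem}\label{thm:beta}
Let $\cX,\cY$ be finite and $R\ge0$. For every $Q_X$,
\begin{equation}\label{eq:same}
  \max_{Q_Y}\beta(Q_X,Q_Y)=\max_{\bz\in\cZ}\gamma(Q_X,\bz).
\end{equation}
The maximizers on the right are exactly the vectors $\bz\in\cZ$ that satisfy \eqref{eq:threshold}.
\end{theorem}

\begin{proof}
Condition \eqref{eq:threshold} is sufficient by Lemma \ref{lem:test}. It is necessary by Lemma \ref{lem:slope} with $H(u)=\sum_xQ_X(x)u_x$. At a maximizer $\bz$ we therefore have $\beta(Q_X,Q_Y)\le\gamma(Q_X,\bz)\le\beta(Q_X,Q_Y^{\bz})$ for all $Q_Y$, which gives \eqref{eq:same}.
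\end{proof}

Thus every saddle point of $\gamma$ satisfies \eqref{eq:threshold} and \eqref{eq:support}. It remains to prove the converse and to return to $\beta$.

\begin{theorem}\label{thm:sufficient}
Let $\cX,\cY$ be finite and $R\ge0$. Suppose that $(Q_X^*,\bz^*)$ satisfies \eqref{eq:threshold}, and satisfies \eqref{eq:support} with some number $c$ in place of $\epsilon$. Then it is a saddle point of $\gamma$, and $c=\epsilon$. Moreover, $(Q_X^*,Q_Y^{\bz^*})$ is a saddle point of $\beta$ with the same value. In particular, \eqref{eq:converse} has a saddle point.
\end{theorem}

\begin{proof}
Averaging \eqref{eq:support} gives $\gamma(Q_X^*,\bz^*)=c\le\gamma(Q_X,\bz^*)$ for all $Q_X$, and by Lemma \ref{lem:test} the vector $\bz^*$ maximizes $\gamma(Q_X^*,\cdot)$. This is \eqref{eq:saddle}, so $c=\epsilon$ by Theorem \ref{thm:saddle}. By \eqref{eq:upper} and \eqref{eq:lower},
\[
  \beta(Q_X^*,Q_Y)\le\epsilon\le\gamma(Q_X,\bz^*)\le\beta(Q_X,Q_Y^{\bz^*})
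  \qquad\text{for all }Q_X,Q_Y ,
\]
which is the saddle point property for $\beta$. A pair satisfying the hypotheses exists by Theorems \ref{thm:saddle} and \ref{thm:beta}.
\end{proof}

\begin{remark}
Existence can fail for a countably infinite input alphabet. Let $t=1/2$, and let the input $(b,k)\in\{0,1\}\times\{3,4,\dots\}$ produce the bit $b$, flipped with probability $1/k$. At $\bz=(\frac12,\frac12)$ we have $g_{(b,k)}(\bz)=1/k$, so $\max_{\bz}\gamma(Q_X,\bz)>0$ for every $Q_X$. For the uniform distribution on $\{(0,k),(1,k)\}$ the same $\bz$ satisfies \eqref{eq:threshold}, so the maximum is $1/k$. The infimum over $Q_X$ is therefore $0$, and it is not attained.
\end{remark}

\section{Summary}

For finite alphabets, the existence of a saddle point of the fixed-rate minimax-converse and the optimality conditions of Elkayam and Feder follow from two facts about the threshold condition \eqref{eq:threshold}. It yields a single test that is feasible for every output distribution, and it is the first-order condition for varying a single threshold. Applying the second fact to a linear function characterizes the optimal thresholds. Applying it to a sum of squares gives the saddle point.

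\end{document}
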